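\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\def\Ex{\mathop{\mathrm{I\!E}}\nolimits}
\def\Pr{\mathop{\mathrm{I\!P}}\nolimits}
\def\per{\mathop{\mathrm{per}}\nolimits}
\def\R{\mathbb{R}}
\def\V{\mathbb{V}}
\def\D{\mathbb{D}}
\def\Bin{\mathrm{Bin}}
\def\hat{\widehat}
\def\tilde{\widetilde}

\begin{document}

\title{How Far Exact Inference from Ranked Set Samples\\
Extends to Finite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ disjoint sets of $k$ units, drawn at random from a population of size $N \ge nk$. Each set is ranked without error, and one unit of prescribed rank is measured. D\"umbgen and Zamanzade (2020) describe confidence regions for the distribution function which are exact for independent observations. They found them to be conservative in a finite population and suggested sampling without replacement as the reason. We prove lower bounds for the coverage probabilities and give examples which limit such bounds.

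The sample mean is smaller in convex order than under sampling with replacement, for all populations, if and only if the design is balanced. In balanced designs, the tail probabilities of the empirical distribution function at distance at least $2/n$ from its mean are no larger than with replacement. As a consequence, the two-sided pointwise intervals with confidence level $95\%$ or higher keep their level in all balanced designs, whatever $k$, $n$ and $N$. The proof uses the monotone column permanent theorem. In arbitrary designs, the error probabilities of the pointwise intervals and of the Kolmogorov--Smirnov bands at most double. If unequal set sizes are allowed, the factor two is sharp for one-sided pointwise bounds, even for $n = 2$. Finally, under the conditions of the known limit theorems for fixed $k$, the stratified, moment and likelihood estimators have one and the same finite population correction.
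\end{abstract}

\section{Introduction}
\label{sec:intro}

In ranked set sampling, which goes back to McIntyre (1952), one recruits small sets of units, orders each set by some cheap method and measures a single unit per set. The usual theory treats the measurements as independent. In applications the units are often the trees of one stand or the municipalities of one country, and no unit is recruited twice. For simple random samples it is well understood that ignoring this is essentially harmless. The question of this paper is to what extent the same is true for ranked set samples.

In general we consider a population with values $x_1 \le \cdots \le x_N$ and distribution function $F(x) := N^{-1} \#\{j : x_j \le x\}$. A design consists of a set size $k$ and fixed ranks $R_1, \ldots, R_n \in \{1,\ldots,k\}$, where $nk \le N$. It is called balanced if $n = k\ell$ and each rank occurs $\ell$ times. We draw $n$ disjoint sets of $k$ units uniformly at random and observe the $R_i$-th smallest value $X_i$ of the $i$-th set. Thus rankings are perfect throughout. If all $nk$ units are drawn with replacement instead, we obtain independent observations $X_1^*, \ldots, X_n^*$ with
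\[
	\Pr(X_i^* \le x) \ = \ B_{R_i}(F(x)) ,
	\qquad
	B_r(p) \ := \ \sum_{s=r}^k \binom{k}{s} p^s (1-p)^{k-s} .
\]

For a given point $x$ let
\[
	p \ := \ F(x) , \qquad
	W \ := \ \sum_{i=1}^n 1_{[X_i \le x]} , \qquad
	W^* \ := \ \sum_{i=1}^n 1_{[X_i^* \le x]} .
\]
Then $\Pr(W^* \ge y) = H_p(y)$, where for any $p \in [0,1]$ we write $H_p(y)$ for the probability of at least $y$ successes in independent trials with success probabilities $B_{R_1}(p), \ldots, B_{R_n}(p)$. For $1 \le y \le n$ this is continuous and strictly increasing in $p$. Define $a_\alpha(y)$ and $b_\alpha(y-1)$ as the solutions $p$ of $H_p(y) = \alpha$ and $H_p(y) = 1 - \alpha$, respectively, and put $a_\alpha(0) := 0$, $b_\alpha(n) := 1$. Then $a_\alpha(W^*)$ and $b_\alpha(W^*)$ are lower and upper $(1-\alpha)$-confidence bounds for $F(x)$.

These bounds are due to Terpstra and Miller (2006) for balanced designs and to D\"umbgen and Zamanzade (2020) in general. The latter authors also construct Kolmogorov--Smirnov bands around the stratified, moment and likelihood estimators $\hat{F}_n^{\rm S}$, $\hat{F}_n^{\rm M}$ and $\hat{F}_n^{\rm L}$ of $F$. When they sampled without replacement from the $2289$ Swiss municipalities, the error rates of their $95\%$-regions were at most $4.22\%$ pointwise and below $2.8\%$ simultaneously. They named sampling without replacement as the probable cause, but their guarantees cover only independent observations.

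For $k = 1$ the situation is classical. Hoeffding (1963) showed that a sum sampled without replacement is smaller in convex order than the sum sampled with replacement. Uhlmann (1966) compared hypergeometric and binomial tails. In particular, $\Pr(W \ge y) \le \Pr(W^* \ge y)$ for $y \ge np + 1$. This follows also from Hoeffding (1956), because a hypergeometric variable is distributed as a sum of independent Bernoulli variables. Mattner and Tasto (2015) proved that two-sided Clopper--Pearson intervals with confidence level at least $1/2$ remain valid for such sums, whereas lower bounds need a correction at $W = 1$. These results do not carry over directly to $k \ge 2$, because $W$ is no longer a sum over the drawn units.

For $k \ge 2$, Patil et al.\ (1995) computed the variance of the ranked set sample mean in finite populations. Takahasi and Futatsuya (1998) established negative dependence of order statistics from disjoint sets and compared that variance with the one of simple random sampling. Deshpande et al.\ (2006), who call the present scheme level-2 sampling, gave algorithms for coverage probabilities when $N$ is known and compared replacement policies by simulation. Sevil and Yildiz (2022) studied design-based estimators of $F$. We are not aware of an earlier comparison of convex risks, tail probabilities or coverage probabilities with sampling with replacement which holds for all $k$, $n$ and $N$.

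Section~\ref{sec:balanced} contains our main results. We extend Hoeffding's convex order to balanced designs and show that it extends to no others. For balanced designs we then prove the tail comparison for $y \ge np + 2$, and we deduce that the unmodified two-sided intervals with confidence level at least $95\%$ are valid in every finite population. In particular, one need not know $N$.

Section~\ref{sec:general} treats arbitrary designs. There the coverage probability of the nominal $(1-\alpha)$-intervals and bands is at least $1 - 2\alpha$. An example with unequal set sizes shows that this is the exact infimum for one-sided pointwise bounds. A second example shows that the tail comparison can fail arbitrarily far from the mean in unbalanced designs. Section~\ref{sec:asymptotics} gives the asymptotic gain from sampling without replacement for fixed $k$. All proofs are in the appendix.

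\section{Exact inference in balanced designs}
\label{sec:balanced}

\paragraph{Convex risks.}
Our first result identifies the designs for which Hoeffding's (1963) comparison is true.

\begin{Theorem}[Convex order]
\label{thm:convex}
Fix a design and $N \ge nk$. The inequality
\[
	\Ex \phi \Bigl( \sum_{i=1}^n X_i \Bigr)
	\ \le \ \Ex \phi \Bigl( \sum_{i=1}^n X_i^* \Bigr)
\]
holds for all populations of size $N$ and all convex functions $\phi : \R \to \R$ if, and only if, the design is balanced.
\end{Theorem}

Nondecreasing transformations commute with order statistics, and $\phi$ may be reflected. Hence in balanced designs the inequality holds for $\sum_i g(X_i)$ with any monotone function $g$, and in particular for $W$. Every bound for the moment generating function of such a sum under sampling with replacement is therefore inherited. This includes Bernstein's inequality with the reduced variance of ranked set sampling.

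\paragraph{Tail probabilities.}
Convex order does not imply an inequality between tail probabilities, and the latter is what confidence bounds require. Note that $\Ex W = \Ex W^* = np$ in balanced designs.

\begin{Theorem}[Tail comparison]
\label{thm:tails}
Let the design be balanced, let $N \ge nk$ and $y \in \{1,\ldots,n\}$. If $np \le y - 2 + 1/y$, or if $y = n \ge 2$, then
\[
	\Pr(W \ge y) \ \le \ \Pr(W^* \ge y) .
\]
The same is true with $(n - W, n - W^*, 1 - p)$ in place of $(W, W^*, p)$. In particular, for all integers $y$,
\begin{align*}
	\Pr(W \ge y) \ &\le \ \Pr(W^* \ge y) \quad\text{if} \ y \ge np + 2 , \\
	\Pr(W \le y) \ &\le \ \Pr(W^* \le y) \quad\text{if} \ y \le np - 2 .
\end{align*}
\end{Theorem}

The margin $2$ does not depend on $k$, $n$ or $N$. For $k = 1$ the classical margin is $1$, and no balanced design with $n \ge 2$ admits a margin below $1$. Indeed, if $p = 1/N$, then $\Pr(W \ge 1) = np > \Pr(W^* \ge 1)$, and $1 - np$ is arbitrarily close to $1$ for large $N$.

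The main step of the proof is a structural fact. In a balanced design, the law of $W$ is a mixture of laws of sums of independent Bernoulli variables \textsl{which all have the same mean} $np$; see Lemma~\ref{lem:mixture}. The modes of all components are then within distance one of $np$. We apply this argument to the design with two sets removed. It shows that, in the range of Theorem~\ref{thm:tails}, the tail probability can only grow when the population is enlarged and $p$ is kept fixed.

\paragraph{Pointwise confidence intervals.}
For large $k$ the variance of $W^*$ is much smaller than the binomial one, so the critical values might fall within the margin. It turns out that at one-sided levels up to $2.5\%$, Theorem~\ref{thm:tails} covers every critical value $y \ge 2$. This leads to the following guarantees.

\begin{Corollary}[Coverage]
\label{cor:coverage}
Consider a balanced design, any population of size $N \ge nk$ and any $x \in \R$.

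\noindent
\textbf{(a)} \ For $0 < \alpha \le 1/20$,
\[
	\Pr \bigl( a_{\alpha/2}(W) \le F(x) \le b_{\alpha/2}(W) \bigr) \ \ge \ 1 - \alpha .
\]

\noindent
\textbf{(b)} \ For $0 < \alpha \le 1/40$,
\[
	\Pr \bigl( F(x) < a_\alpha(W) \bigr) \ \le \ - \log(1 - \alpha) .
\]
For each $k \le 39$ the right hand side is the supremum of the left hand side over all balanced designs with set size $k$, all populations and all $x$. If the single value $a_\alpha(1)$ is replaced with $\alpha/n$, the error probability is at most $\alpha$.

\noindent
\textbf{(c)} \ For any $\alpha \in (0,1)$,
\[
	\Pr \bigl( F(x) < \min\{a_\alpha(W), (W-2)/n\} \bigr) \ \le \ \alpha .
\]
\end{Corollary}

Parts (b) and (c) have symmetric counterparts for upper bounds. The modifications in (b) and (c) are modelled on those of Mattner and Tasto (2015) and Agnew (1974), respectively, for Clopper--Pearson bounds.

\section{Unbalanced designs and unequal set sizes}
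\label{sec:general}

In this section the ranks are arbitrary, and the $i$-th set may have its own size $k_i \ge R_i$, where $\sum_i k_i \le N$. D\"umbgen and Zamanzade (2020) point out that their confidence regions extend to this setting. One just uses $k_i$ in place of $k$ in the definition of $B_{R_i}$. Their regions are calibrated with independent variables $\tilde{X}_i \in [0,1]$ having distribution functions $B_{R_i}$, that is, with a ranked set sample from the uniform distribution. We write
\[
	I(x) \ := \ (1_{[X_i \le x]})_{i=1}^n
	\quad\text{and}\quad
	\tilde{I}(t) \ := \ (1_{[\tilde{X}_i \le t]})_{i=1}^n .
\]

\paragraph{A lower bound for the coverage probability.}
Each of the estimators $\hat{F}_n^{\rm S}(x)$, $\hat{F}_n^{\rm M}(x)$ and $\hat{F}_n^{\rm L}(x)$ is a fixed function of $I(x)$ which is nondecreasing in each coordinate. For the likelihood estimator this follows from Lemma~1 of D\"umbgen and Zamanzade (2020). The endpoints of the pointwise intervals and of the bands have the same property.

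\begin{Theorem}[Arbitrary designs]
\label{thm:general}
\textbf{(a)} \ Let $a, b : \{0,1\}^n \to \R$ be nondecreasing in each coordinate, and let $C(v) := [a(v), b(v)]$. For any set $\mathcal{X} \subset \R$,
\[
	\Pr \bigl( F(x) \notin C(I(x)) \ \text{for some} \ x \in \mathcal{X} \bigr)
	\ \le \ 2 \Pr \bigl( t \notin C(\tilde{I}(t))
		\ \text{for some} \ t \in F(\mathcal{X}) \bigr) .
\]

\noindent
\textbf{(b)} \ For any $e : \{0,1\}^n \to \R$ and any nondecreasing convex function $\phi$,
\[
	\Ex \phi \Bigl( \sup_{x \in \R} \bigl| e(I(x)) - F(x) \bigr| \Bigr)
	\ \le \ \Ex \phi \Bigl( \sup_{t \in [0,1]} \bigl| e(\tilde{I}(t)) - t \bigr| \Bigr) .
\]
\end{Theorem}

Thus all intervals and bands mentioned above have coverage probability at least $1 - 2\alpha$ if their nominal level is $1 - \alpha$. The proof of (a) is a variant of the familiar comparison of monotone events for random subsets of fixed and of binomial size.

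\paragraph{Two examples.}
The factor $2$ cannot be reduced. Moreover, even with a common set size, no enlargement of the margin makes Theorem~\ref{thm:tails} true for all designs.

\begin{Theorem}[Limits of the comparison]
\label{thm:examples}
\textbf{(a)} \ For $0 < \alpha \le 1/2$,
\[
	\sup \, \Pr \bigl( F(x) < a_\alpha(W) \bigr) \ = \ 2\alpha ,
\]
where the supremum is over all designs with possibly unequal set sizes, all populations and all $x$. Designs with $n = 2$ suffice.

\noindent
\textbf{(b)} \ For any $c, \varepsilon > 0$ there are an unbalanced design with a common set size, a population and a point $x$ such that
\[
	n \ > \ \Ex W^* + c , \qquad
	\Pr(W^* \ge n) \ < \ \varepsilon
	\qquad\text{and}\qquad
	\Pr(W \ge n) \ > \ \Pr(W^* \ge n) .
\]
\end{Theorem}

The design in (b) is very large, and the excess is small. Its purpose is to show that the hypothesis of balance cannot be dropped.

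\section{Asymptotic considerations}
\label{sec:asymptotics}

We return to a common set size $k$, which is now fixed, and let $n \to \infty$. The population may depend on $n$. We assume that
\[
	n/N \ \to \ f \in [0,1/k]
	\quad\text{and}\quad
	\#\{i : R_i = r\}/n \ \to \ \pi_r \quad\text{for} \ 1 \le r \le k ,
\]
where $\pi_1, \pi_k > 0$ for ${\rm Z} = {\rm M}, {\rm L}$, and all $\pi_r > 0$ for ${\rm Z} = {\rm S}$. Let $\hat{B}_n^{\rm Z}$ be the estimator computed from $\tilde{X}_1, \ldots, \tilde{X}_n$. D\"umbgen and Zamanzade (2020, Theorem~2 and Corollary~4) show that $\bigl( \sqrt{n} (\hat{B}_n^{\rm Z}(t) - t) \bigr)_{t \in [0,1]}$ converges in distribution in $\ell_\infty([0,1])$ to a centered Gaussian process $\V^{\rm Z}$ with continuous paths. They compute its covariance function $K^{\rm Z}$; for instance,
\[
	K^{\rm M}(t,t) \ = \ \sum_{r=1}^k \pi_r B_r(t)(1 - B_r(t))
		\Big/ \Bigl( \sum_{r=1}^k \pi_r B_r'(t) \Bigr)^2 .
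\]

\paragraph{The finite population correction.}
Suppose that $x_1 < \cdots < x_N$. Ties would merely restrict the following process to a subset of $[0,1]$. With $x_0 := -\infty$ let
\[
	\D_n^{\rm Z}(t) \ := \ \sqrt{n} \, (\hat{F}_n^{\rm Z} - F)(x_{\lfloor Nt \rfloor}) .
\]

\begin{Theorem}[Asymptotic distribution]
\label{thm:asymptotics}
Under the preceding assumptions, for ${\rm Z} = {\rm S}, {\rm M}, {\rm L}$ the process $\D_n^{\rm Z}$ converges in distribution in $\ell_\infty([0,1])$ to a centered Gaussian process $\D^{\rm Z}$ with continuous paths and covariance function
\[
	K^{\rm Z}(s,t) \ - \ f \, \bigl( \min\{s,t\} - st \bigr) .
\]
\end{Theorem}

The correction depends neither on the estimator nor on the design. It involves the fraction $n/N$ of measured units rather than the fraction $nk/N$ of recruited ones.

\paragraph{Implications for confidence regions.}
At a point with $F(x) \to p \in (0,1)$, the asymptotic standard deviation of $\hat{F}_n^{\rm Z}(x)$ is multiplied by
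\[
	\bigl( 1 - f p(1-p) / K^{\rm Z}(p,p) \bigr)^{1/2} .
\]
This is the factor by which intervals centered at that estimator can be shortened asymptotically if $N$ is known. Furthermore, $\V^{\rm Z}$ is distributed as $\D^{\rm Z}$ plus an independent multiple of a Brownian bridge. By Anderson's inequality, $\|\D^{\rm Z}\|_\infty$ is stochastically no larger than $\|\V^{\rm Z}\|_\infty$. Hence in the present regime the Kolmogorov--Smirnov bands keep their level asymptotically, in unbalanced designs too.

\paragraph{Numerical example.}
The study of Swiss municipalities used $N = 2289$, $n = 210$, $k = 3$ and rank frequencies $(100,70,40)$. The maximum over $t$ of $(K^{\rm M}(t,t)/n)^{1/2}$ is about $0.0280$. With the correction of Theorem~\ref{thm:asymptotics} it is about $0.0262$. For the simulated root mean squared error, with nearly perfect rankings, D\"umbgen and Zamanzade (2020) report the upper bound $0.0263$.

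\section*{Conclusions and future research}

For perfectly ranked balanced samples, the two-sided pointwise intervals with confidence level at least $95\%$ may be used in any finite population without change. For arbitrary designs with unequal set sizes, the best possible general guarantee for the one-sided bounds is $1 - 2\alpha$.

Several questions remain. We do not know whether the margin $2$ in Theorem~\ref{thm:tails} can be lowered to $1$ for $k \ge 2$. For bands, and for two-sided intervals in unbalanced designs with a common set size, our finite sample guarantee is only $1 - 2\alpha$, and the nominal level may well be correct. Finally, imperfect rankings are not covered, and it would be useful to know how much ranking error a given sampling fraction can compensate.

\section*{Appendix}

We begin with the known results to be used. A \textsl{Bernoulli sum} is a random variable which is distributed as a finite sum of independent $\{0,1\}$-valued variables, possibly degenerate ones.

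\begin{Proposition}
\label{prop:known}
\textbf{(a)} \ A random variable with values in $\{0,\ldots,d\}$ is a Bernoulli sum with $d$ terms if its probability generating function has no nonreal zeros. This is the case for hypergeometric variables (Vatutin and Mikhailov 1982).

\noindent
\textbf{(b)} \ If $S$ is a Bernoulli sum and $\Ex S \le y - 2 + 1/y$ for an integer $y \ge 2$, then $\Pr(S = y-2) \ge \Pr(S = y-1)$ (Darroch 1964).

\noindent
\textbf{(c)} \ A Bernoulli sum with $n$ terms and mean $np$ is smaller in convex order than $\Bin(n,p)$ (Hoeffding 1956).

\noindent
\textbf{(d)} \ If $S \sim \Bin(N, M/N)$ with an integer $M$, then $\Pr(S \ge M) \ge 1/2$ and $\Pr(S \le M) \ge 1/2$ (Jogdeo and Samuels 1968).
\end{Proposition}

Part (b) is Darroch's rule, see also Pitman (1997): a Bernoulli sum is unimodal, and its modes are at most $j$ if its mean is less than $j + 1/(j+2)$. The boundary case follows by continuity.

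The next result is the monotone column permanent theorem of Br\"and\'en et al.\ (2011). Here $\per(A) := \sum_\sigma \prod_i A_{i,\sigma(i)}$, summed over all permutations $\sigma$, and $J$ is the matrix with all entries equal to one.

\begin{Proposition}
\label{prop:MCP}
If the entries of a real square matrix $A$ are nonincreasing down each column, then all zeros of the polynomial $z \mapsto \per(zJ + A)$ are real.
\end{Proposition}

For fixed $x$ we call a unit \textsl{small} if its value is at most $x$. There are $M = Np$ small units. We think of $N$ positions, of which $nk$ form the $n$ sets. The small units occupy a uniformly distributed $M$-subset of the positions. If $Z_i$ is the number of small units in the $i$-th set, then
\[
	W \ = \ \sum_{i=1}^n 1_{[Z_i \ge R_i]} .
\]
We write $(M)_s := M(M-1)\cdots(M-s+1)$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:convex}]
Let the design be balanced. For an array $v \in \R^{n \times k}$ let $v_{i(r)}$ be the $r$-th smallest entry in row $i$, and define
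\[
	\psi(v) \ := \ \Ex \phi \Bigl( \sum_{i=1}^n v_{i(R_{\sigma(i)})} \Bigr)
\]
with a uniformly distributed permutation $\sigma$ of $\{1,\ldots,n\}$. Under both sampling schemes the rows of the array of drawn values are exchangeable. Hence the two sides of the asserted inequality are the expectations of $\psi$ at these arrays.

We claim that $\psi$ is supermodular, that is, $\psi(v \vee v') + \psi(v \wedge v') \ge \psi(v) + \psi(v')$. As usual, it suffices to verify this for two entries at a time, the others being fixed. We use that $(s,t) \mapsto \Lambda(g_1(s) + g_2(t))$ is supermodular if $\Lambda$ is convex and $g_1, g_2$ are nondecreasing. For two entries in different rows this applies directly, for each value of $\sigma$.

Now consider two entries in the same row, say the first. Let $S_r$ have the conditional distribution of $\sum_{i \ge 2} v_{i(R_{\sigma(i)})}$, given $\sigma(1) = h_r$, where $h_r$ is an index with $R_{h_r} = r$. The choice of $h_r$ is irrelevant. Since the design is balanced,
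\[
	k \psi(v) \ = \ \sum_{r=1}^k \Psi_r(v_{1(r)})
	\quad\text{with}\quad
	\Psi_r(t) \ := \ \Ex \phi(t + S_r) .
\]
Composition with the transposition of $h_r$ and $h_{r+1}$ maps $\{\sigma : \sigma(1) = h_r\}$ bijectively onto $\{\sigma : \sigma(1) = h_{r+1}\}$. Among the rows $2, \ldots, n$ it changes one rank only, from $r+1$ to $r$. Thus $S_{r+1}$ is stochastically no larger than $S_r$, and the right derivatives $\Psi_r'(t) = \Ex \phi'(t + S_r)$ satisfy $\Psi_1' \ge \cdots \ge \Psi_k'$. Consequently
\[
	\Lambda_t(j) \ := \ \sum_{r > k - j} \Psi_r'(t)
\]
is convex in $j \in \{0,\ldots,k\}$. If $t_0$ is smaller than all values under consideration, then
\[
	k \psi(v) \ = \ \sum_{r=1}^k \Psi_r(t_0)
		+ \int_{t_0}^\infty \Lambda_t \Bigl( \sum_{j=1}^k 1_{[v_{1j} > t]} \Bigr) \, dt .
\]
The integrand is supermodular in the first row, and this proves the claim.

The next step is a standard argument in the spirit of Karlin (1974). For a partition $\mathcal{P}$ of the $nk$ cells of the array, assign distinct random units to its blocks, and let $m(\mathcal{P})$ be the resulting expectation of $\psi$. Sampling with replacement is a mixture of these schemes, and sampling without replacement corresponds to the finest partition. Let $\mathcal{P}'$ arise from $\mathcal{P}$ by splitting one block in two. Let $s, t$ be the values assigned to the two parts under $\mathcal{P}'$. Suppressing the other blocks in the notation, supermodularity gives
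\[
	\psi(s,t) + \psi(t,s) \ \le \ \psi(s,s) + \psi(t,t) .
\]
Taking expectations yields $m(\mathcal{P}') \le m(\mathcal{P})$. Hence $m$ is minimal at the finest partition, which is the asserted inequality.

Conversely, suppose that the inequality holds for all populations. Applying it to linear functions $\phi$ and populations with values in $\{0,1\}$ shows that $\Ex W = \Ex W^*$ for $M = 0, \ldots, N$. For $z \in \{0,\ldots,k\}$ write
\[
	\#\{i : R_i \le z\} \ = \ \sum_{s=1}^d \gamma_s \binom{z}{s}
\]
with $1 \le d \le k$ and $\gamma_d \ne 0$. Then
\[
	\Ex W \ = \ \sum_{s=1}^d \gamma_s \binom{k}{s} \frac{(M)_s}{(N)_s}
	\quad\text{and}\quad
	\Ex W^* \ = \ \sum_{s=1}^d \gamma_s \binom{k}{s} \frac{M^s}{N^s} .
\]
These polynomials in $M$ have degree $d \le N$ and agree at $N+1$ points, so their leading coefficients coincide. This means that $(N)_d = N^d$, whence $d = 1$. Thus each rank occurs $\gamma_1$ times.
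\end{proof}

The proof of Theorem~\ref{thm:tails} rests on two lemmas.

\begin{Lemma}
\label{lem:mixture}
Consider $n \ge 1$ sets of size $k$ with arbitrary ranks, and $M$ small units among $N \ge nk$. The law of $W$ is a finite mixture of laws of Bernoulli sums. The mean of each component has the form
\[
	\sum_{i=1}^n \Pr(Y \ge R_i)
\]
for some random variable $Y \in \{0,\ldots,k\}$ with $\Ex Y = kM/N$.
\end{Lemma}

\begin{proof}[\bf Proof]
The total $\sum_i Z_i$ is hypergeometric. By Proposition~\ref{prop:known}~(a) it is distributed as a sum of independent Bernoulli variables $\eta_1, \ldots, \eta_{nk}$, whose means add up to $nkM/N$. The law of an exchangeable $\{0,1\}$-valued vector is determined by the law of its sum. Hence the indicators of smallness at the $nk$ positions within the sets are distributed as $\eta_1, \ldots, \eta_{nk}$ in uniformly random order.

We may therefore generate $(Z_i)_{i=1}^n$ in two steps. First split the indices $1, \ldots, nk$ at random into $n$ numbered groups of size $k$, and let $Y_g$ be the sum of the $\eta_s$ in group $g$. Then put $Z_i := Y_{\sigma(i)}$ with an independent and uniformly distributed permutation $\sigma$.

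We condition on the groups, but not on $\sigma$. Then $Y_1, \ldots, Y_n$ are independent. Assume that $R_1 \le \cdots \le R_n$ and put $A_{ig} := \Pr(Y_g \ge R_i)$. The columns of $A$ are nonincreasing, and for $z \ne 1$,
\[
	\Ex z^W \ = \ \frac{1}{n!} \sum_\sigma \prod_{i=1}^n \bigl( 1 + (z-1) A_{i,\sigma(i)} \bigr)
	\ = \ \frac{(z-1)^n}{n!} \, \per \Bigl( \frac{J}{z-1} + A \Bigr) .
\]
By Proposition~\ref{prop:MCP} this does not vanish for nonreal $z$. Thus $W$ is conditionally a Bernoulli sum. Its conditional mean is $n^{-1} \sum_{i,g} A_{ig} = \sum_i \Pr(Y \ge R_i)$, where the law of $Y$ is the average of the laws of $Y_1, \ldots, Y_n$. Whatever the groups are, $\Ex Y = n^{-1} \sum_s \Ex \eta_s = kM/N$.
\end{proof}

\begin{Lemma}
\label{lem:convexity}
Fix a balanced design and $y \in \{2,\ldots,n\}$. For $\nu \ge nk$ let $h_\nu(m)$ be the probability of $\{W \ge y\}$ if there are $m$ small units among $\nu$. Let $0 \le m \le \nu - 2$. If $nm/\nu \le y - 2 + 1/y$, or if $y = n$, then
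\[
	h_\nu(m+2) - 2 h_\nu(m+1) + h_\nu(m) \ \ge \ 0 .
\]
\end{Lemma}

\begin{proof}[\bf Proof]
For a set $S$ of positions let $\chi(S)$ be the indicator of $\{W \ge y\}$ when the small units occupy $S$. The second difference in question, multiplied by $\binom{\nu}{m} (\nu - m)(\nu - m - 1)$, equals
\begin{equation}
\label{eq:triples}
	\sum_{(S,u,v)} \bigl[ \chi(S \cup \{u,v\}) - \chi(S \cup \{u\})
		- \chi(S \cup \{v\}) + \chi(S) \bigr] .
\end{equation}
Here $S$ runs through all $m$-subsets of positions, and $(u,v)$ through all ordered pairs of distinct positions outside $S$. The counts $Z_i$ refer to $S$. A summand vanishes if $u$ or $v$ belongs to none of the $n$ sets.

For $i \ne j$ put $m_{ij} := m - R_i - R_j + 2$. Place $m_{ij}$ small units at random on the $\nu - 2k$ positions outside the sets $i$ and $j$, and let $W_{ij}$ be the resulting value of $\sum_{g \ne i,j} 1_{[Z_g \ge R_g]}$. Define
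\[
	Q_{ij} \ := \ \binom{\nu - 2k}{m_{ij}}
		\bigl[ \Pr(W_{ij} = y-2) - \Pr(W_{ij} = y-1) \bigr] ,
\]
with $Q_{ij} := 0$ unless $0 \le m_{ij} \le \nu - 2k$. We show first that \eqref{eq:triples} is a linear combination of the $Q_{ij}$ with nonnegative coefficients. In both of the following cases, $w$ stands for $\sum_{g \ne i,j} 1_{[Z_g \ge R_g]}$.

\textsl{Different sets.} Let $u$ lie in set $i$ and $v$ in set $j \ne i$. The summand vanishes unless $Z_i = R_i - 1$ and $Z_j = R_j - 1$, and then it equals $1_{[w = y-2]} - 1_{[w = y-1]}$. These triples contribute
\[
	k^2 \binom{k-1}{R_i - 1} \binom{k-1}{R_j - 1} \, Q_{ij} .
\]

\textsl{The same set.} Let $u$ and $v$ lie in one set, and let this set contain $r - 1$ elements of $S$, so $1 \le r \le k-1$. Let $w'$ be the contribution of the other $n-1$ sets to $W$. The summand is $- 1_{[w' = y-1]}$ if the set has rank $r$, it is $+ 1_{[w' = y-1]}$ if the set has rank $r+1$, and it is zero otherwise.

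Since the design is balanced, we may match the sets of rank $r$ with those of rank $r+1$. Consider a matched pair with $R_i = r$ and $R_j = r+1$. Exchanging the contents of these two sets is a bijection between the triples with
\[
	u, v \ \text{in set} \ j, \quad Z_j = r-1, \quad Z_i = z
\]
and those with
\[
	u, v \ \text{in set} \ i, \quad Z_i = r-1, \quad Z_j = z .
\]
The two corresponding summands add up to
\[
	1_{[w + 1_{[z \ge r]} = y-1]} - 1_{[w + 1_{[z \ge r+1]} = y-1]} .
\]
This vanishes unless $z = r$. If $z = r$, it equals $1_{[w = y-2]} - 1_{[w = y-1]}$, and $S$ has $m - 2r + 1 = m_{ij}$ elements outside the two sets. So the pair contributes
\[
	k(k-1) \binom{k-2}{r-1} \binom{k}{r} \, Q_{ij} .
\]

It remains to show that $Q_{ij} \ge 0$ whenever $0 \le m_{ij} \le \nu - 2k$. For $y = n$ this is clear, because $W_{ij} \le n-2$. Otherwise $n \ge 3$, and we apply Lemma~\ref{lem:mixture} to the remaining $n-2$ sets and $\nu - 2k$ positions. Put $p' := m_{ij}/(\nu - 2k)$. Since $\sum_{r=1}^k \Pr(Y \ge r) = \Ex Y = kp'$, each component of the law of $W_{ij}$ has a mean of the form
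\[
	\mu \ = \ np' - \Pr(Y \ge R_i) - \Pr(Y \ge R_j) .
\]
The inequality $Y \le r - 1 + k 1_{[Y \ge r]}$ gives $\Pr(Y \ge r) \ge p' - (r-1)/k$. With $\delta := 2kp' - (R_i + R_j - 2)$ we obtain
\[
	\mu \ \le \ np' - \max(\delta,0)/k .
\]
On the other hand, $m = (\nu - 2k) p' + R_i + R_j - 2 = \nu p' - \delta$, and $n/\nu \le 1/k$. Hence
\[
	\mu \ \le \ np' - n\delta/\nu \ = \ nm/\nu \ \le \ y - 2 + 1/y .
\]
Proposition~\ref{prop:known}~(b), applied to each component, yields $Q_{ij} \ge 0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:tails}]
The cases $p \in \{0,1\}$ are trivial, and $y = 1$ forces $p = 0$. So let $0 < p < 1$ and $y \ge 2$. Let $\bar{h}_\nu : [0,1] \to [0,1]$ be the linear interpolation of the values $\bar{h}_\nu(m/\nu) := h_\nu(m)$. Conditioning on one position outside the sets shows that for $\nu \ge nk$ and $0 \le j \le \nu+1$,
\[
	h_{\nu+1}(j)
	\ = \ \frac{j}{\nu+1} \, h_\nu(j-1) + \Bigl( 1 - \frac{j}{\nu+1} \Bigr) h_\nu(j)
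	\ = \ \bar{h}_\nu \Bigl( \frac{j}{\nu+1} \Bigr) ,
\]
where terms with weight zero are omitted. This is the degree elevation rule for Bernstein polynomials. It says that $\bar{h}_{\nu+1}$ is the linear interpolation of $\bar{h}_\nu$ at the points $j/(\nu+1)$.

Let $j := \lfloor (\nu+1) p \rfloor$, so that $p$ lies in $[j/(\nu+1), (j+1)/(\nu+1)]$. If $j \in \{0,\nu\}$, then $\bar{h}_\nu$ is linear on this interval. Otherwise its only knot in the interior is $j/\nu$. Since $m := j - 1 \le (\nu+1) p - 1 \le \nu p$, Lemma~\ref{lem:convexity} shows that $\bar{h}_\nu$ is convex on the interval. In either case $\bar{h}_\nu(p) \le \bar{h}_{\nu+1}(p)$.

If $\nu \to \infty$ and $m/\nu \to p$, the indicators of smallness at the $nk$ positions within the sets converge in distribution to independent Bernoulli variables with mean $p$. Consequently,
\[
	\Pr(W \ge y) \ = \ \bar{h}_N(p) \ \le \ \lim_{\nu \to \infty} \bar{h}_\nu(p) \ = \ H_p(y) .
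\]
The assertion about $n - W$ follows by interchanging small and other units. Indeed, $Z_i < R_i$ is equivalent to $k - Z_i \ge k + 1 - R_i$, and the ranks $k + 1 - R_i$ are balanced, too.
\end{proof}

The next lemma concerns independent observations only. It shows that the critical values at level $2.5\%$ are in the range of Theorem~\ref{thm:tails}.

\begin{Lemma}
\label{lem:level}
In a balanced design, if $2 \le y \le n-1$ and $np \ge y - 2 + 1/y$, then $H_p(y) > 1/40$.
\end{Lemma}

\begin{proof}[\bf Proof]
By monotonicity we may assume that $np = \mu := y - 2 + 1/y$. For $\theta \in [0,1]^n$ with $\sum_i \theta_i = \mu$ let $\tau(\theta)$ be the probability of at least $y$ successes in independent trials with success probabilities $\theta_i$. We argue as in Gleser (1975). If $S$ counts the successes in trials $3, \ldots, n$, then
\[
	\tau(\theta) \ = \ \Pr(S \ge y) + (\theta_1 + \theta_2) \Pr(S = y-1)
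		+ \theta_1 \theta_2 \bigl[ \Pr(S = y-2) - \Pr(S = y-1) \bigr] .
\]
The last bracket is nonnegative by Proposition~\ref{prop:known}~(b). Hence $\tau$ does not decrease when two coordinates are moved towards each other with fixed sum. That is, $\tau(\theta) \le \tau(\theta')$ whenever $\theta$ majorizes $\theta'$.

For a random variable $V \in \{0,\ldots,n\}$ with mean $\mu$ put $\theta(V) := (\Pr(V \ge i))_{i=1}^n$. This vector is nonincreasing with partial sums $\Ex \min(V,i)$. Thus $\theta(V)$ majorizes $\theta(V')$ if $V$ is smaller than $V'$ in convex order.

Now $H_p(y) = \tau(\theta(\ell Z))$ with $Z \sim \Bin(k,p)$. By Jensen's inequality, $\Bin(n,p)$ is smaller than $\ell Z$ in convex order, being the law of the average of $\ell$ independent copies of $\ell Z$. Let
\[
	j \ := \ \min(y+1, 6) , \qquad
	\rho \ := \ 1 - (3 - 1/y)/j , \qquad
	V \ := \ y + 1 - j + V_0
\]
with $V_0 \sim \Bin(j,\rho)$. Then $V$ is a Bernoulli sum with mean $\mu$ and $y + 1 \le n$ terms. By Proposition~\ref{prop:known}~(c) it is smaller than $\Bin(n,p)$ in convex order. Hence $H_p(y) \ge \tau(\theta(V))$.

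The latter number is the probability of at least $j-1$ successes in $j$ independent trials with success probabilities $\Pr(V_0 \ge i)$, $1 \le i \le j$. For $y \le 4$ it suffices to consider the event that the first $j-1$ trials are successes:
\begin{align*}
	y = 2: &\quad (j,\rho) = (3, 1/6) ,
		& 91 \cdot 16 / 216^2 \ &> \ 0.031 , \\
	y = 3: &\quad (j,\rho) = (4, 1/3) ,
		& 65 \cdot 33 \cdot 9 / 81^3 \ &> \ 0.036 , \\
	y = 4: &\quad (j,\rho) = (5, 9/20) ,
		& 0.94 \cdot 0.74 \cdot 0.40 \cdot 0.13 \ &> \ 0.036 ,
\end{align*}
where the factors in the last line are rounded down. For $y \ge 5$ we have $j = 6$ and $\rho > 1/2$. The success probabilities are then at least $(63, 57, 42, 22, 7, 1)/64$, so
\begin{align*}
	H_p(y) \ &\ge \ \frac{63 \cdot 57 \cdot 42 \cdot 22 \cdot 7}{64^5}
		\Bigl( 1 + \frac{1}{64} \Bigl( \frac{1}{63} + \frac{7}{57} + \frac{22}{42}
			+ \frac{42}{22} + \frac{57}{7} \Bigr) \Bigr) \\
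	&> \ 0.0216 \cdot 1.167 \ > \ 1/40 . \qedhere
\end{align*}
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:coverage}]
Theorem~\ref{thm:tails} and Lemma~\ref{lem:level} together show that
\begin{equation}
\label{eq:small.tails}
	\Pr(W \ge y) \ \le \ H_p(y)
	\quad\text{if} \ y \ge 2 \ \text{and} \ H_p(y) \le 1/40 .
\end{equation}
Note that $p < a_\alpha(w)$ if, and only if, $H_p(w) < \alpha$. Thus $\{p < a_\alpha(W)\} = \{W \ge y\}$, where $y \in \{1,\ldots,n+1\}$ is minimal with $H_p(y) < \alpha$.

We start with part (b). If $y \ge 2$, the error probability is less than $\alpha$ by \eqref{eq:small.tails}. If $y = 1$, then
\[
	\alpha \ > \ H_p(1) \ = \ 1 - \prod_{i=1}^n (1 - B_{R_i}(p)) \ \ge \ 1 - e^{-np} ,
\]
so $\Pr(W \ge 1) \le np < - \log(1 - \alpha)$.

Since $H_p(1) \le np$, we have $\alpha/n \le a_\alpha(1)$. So for the modified bound only the case $y = 1$ needs attention. If $np < \alpha$, its error probability is at most $\Pr(W \ge 1) < \alpha$. Otherwise it can fail only if $W \ge 2$, and \eqref{eq:small.tails} applies, because $H_p(2) \le H_p(1) < \alpha$.

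As to sharpness, let $k \le 39$ and $0 < \lambda < -\log(1 - \alpha)$. Then $\lambda < 1/39 \le 1/k$, so $N := \lceil n/\lambda \rceil \ge nk$. Take a population with exactly one small unit, and let $n = k\ell \to \infty$. The probabilities $B_{R_i}(1/N)$ are at most $k/N$, and their sum $n/N$ tends to $\lambda$. Hence $H_{1/N}(1) \to 1 - e^{-\lambda} < \alpha$. For large $n$ the error probability is therefore $\Pr(W \ge 1) = n/N$, which tends to $\lambda$.

For part (a), apply the first argument at level $\alpha/2 \le 1/40$ to $W$ and to $n - W$. If both critical values $y$ are at least $2$, the total error probability is at most $\alpha$. Otherwise we may assume by symmetry that $H_p(1) < \alpha/2$. Then $H_p(w+1) < 1 - \alpha/2$ for all $w \ge 0$, so the upper bound cannot fail. The error probability of the lower bound is at most $-\log(1 - \alpha/2) \le \alpha$.

In part (c), the bound fails on $\{W \ge y\}$, where $y$ is the least integer with $H_p(y) < \alpha$ and $y > np + 2$. By Theorem~\ref{thm:tails} this event has probability less than $\alpha$.
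\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:general}]
Label the units $1, \ldots, N$ according to $x_1 \le \cdots \le x_N$. Let $T_i$ be the $R_i$-th smallest label in the $i$-th set, and put $T := (T_i)_{i=1}^n$ and $v_M := (1_{[T_i \le M]})_{i=1}^n$. Then $I(x) = v_{N F(x)}$, and $v_M$ is nondecreasing in $M$.

Let $U_{(1)} < \cdots < U_{(N)}$ be the order statistics of $N$ independent uniform variables on $[0,1]$, independent of the sample, and put $U_{(0)} := 0$, $U_{(N+1)} := 1$. Arranged in uniformly random order, $U_{(1)}, \ldots, U_{(N)}$ are independent and uniform. Hence we may take
\begin{equation}
\label{eq:coupling}
	\tilde{X}_i \ := \ U_{(T_i)} ,
	\quad\text{so that}\quad
	\tilde{I}(t) \ = \ v_M \quad\text{for} \ U_{(M)} \le t < U_{(M+1)} .
\end{equation}

For part (a), condition on a value of $T$ for which the event on the left hand side occurs. Choose $t = M/N \in F(\mathcal{X})$ with $a(v_M) > t$ or $b(v_M) < t$. The number $S$ of indices $j \in \{1,\ldots,N\}$ with $U_{(j)} \le t$ has conditional distribution $\Bin(N, M/N)$, and $\tilde{I}(t) = v_S$. In the first case, $S \ge M$ implies $a(\tilde{I}(t)) > t$. In the second case, $S \le M$ implies $b(\tilde{I}(t)) < t$. By Proposition~\ref{prop:known}~(d), the event on the right hand side has conditional probability at least $1/2$.

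For part (b), let $\Delta := \sup_t |e(\tilde{I}(t)) - t|$. By \eqref{eq:coupling}, $\Delta$ is at least $e(v_M) - U_{(M)}$ and at least $U_{(M+1)} - e(v_M)$ for $0 \le M \le N$. Since
\[
	\Ex U_{(M)} \ = \ \frac{M}{N+1} \ \le \ \frac{M}{N} \ \le \ \frac{M+1}{N+1} \ = \ \Ex U_{(M+1)} ,
\]
we obtain $\Ex(\Delta \,|\, T) \ge \max_M |e(v_M) - M/N| \ge \sup_x |e(I(x)) - F(x)|$. Now apply Jensen's inequality conditionally on $T$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:examples}]
In part (a), the supremum is at most $2\alpha$ by Theorem~\ref{thm:general}~(a). Fix $\lambda \in (0, 2\alpha)$. For large $N$ take $M := \lfloor \lambda N \rfloor$ small units and the design
\[
	(k_1, R_1) \ := \ (1,1) , \qquad (k_2, R_2) \ := \ (N-1, M-1) .
\]
The second set always contains at least $M - 1$ small units, so $\Pr(W = 2) = p = M/N \to \lambda$. On the other hand, with $S \sim \Bin(N-1,p)$ the central limit theorem gives
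\[
	H_p(2) \ = \ p \Pr(S \ge M - 1) \ \to \ \lambda/2 \ < \ \alpha .
\]
Thus $p < a_\alpha(2)$ for large $N$, and the error probability is at least $p$. Finally let $\lambda \uparrow 2\alpha$.

For part (b), fix an integer $j > c$ and put $q := 1/(8j+1)$, $p := 1 - q$. For large $k$ take $j$ sets with rank $k$ and $L := \lfloor q^{-k}/4 \rfloor$ sets with rank $1$, so $n = j + L$. Then
\[
	g(t) \ := \ H_t(n) \ = \ t^{jk} \bigl( 1 - (1-t)^k \bigr)^L .
\]
With $z := L q^k/(1 - q^k)$ and $jq/p = 1/8$ we find
\[
	(\log g)'(p) \ = \ \frac{k}{q} \Bigl( \frac{1}{8} + z \Bigr)
	\quad\text{and}\quad
	(\log g)''(p) \ \le \ - \frac{k(k-1) z}{q^2} .
\]
As $k \to \infty$, we have $z \to 1/4$ and therefore
\[
	\frac{q^2 g''(p)}{k^2 g(p)}
	\ \le \ \Bigl( \frac{1}{8} + z \Bigr)^2 - \frac{k-1}{k} \, z
	\ \to \ - \frac{7}{64} .
\]
Moreover, $g(p) \le p^{jk} \to 0$ and $n - \Ex W^* \ge j (1 - p^k) \to j$. Fix $k$ so large that $g''(p) < 0$, $g(p) < \varepsilon$ and $n - \Ex W^* > c$.

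Now let $N \to \infty$ through multiples of $8j+1$, with $M = Np$ small units. The indicator of $\{W \ge n\}$ is a fixed multilinear polynomial in the $nk$ indicators of smallness. A monomial of degree $s$ has expectation $p^s$ with replacement, and without replacement it has expectation
\[
	\frac{(M)_s}{(N)_s} \ = \ p^s - \frac{pq}{2N} \, s(s-1) p^{s-2} + O(N^{-2}) .
\]
Consequently $\Pr(W \ge n) = g(p) - pq \, g''(p)/(2N) + O(N^{-2})$, and this exceeds $g(p)$ for large $N$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:asymptotics}]
We use the coupling \eqref{eq:coupling}. It gives $\hat{B}_n^{\rm Z}(U_{(M)}) = \hat{F}_n^{\rm Z}(x_M)$ for $0 \le M \le N$. With $M = \lfloor Nt \rfloor$ we obtain
\[
	\sqrt{n} \bigl( \hat{B}_n^{\rm Z}(U_{(M)}) - U_{(M)} \bigr)
	\ = \ \D_n^{\rm Z}(t) + \mathbb{U}_n(t) ,
	\qquad
	\mathbb{U}_n(t) \ := \ \sqrt{n} \, (M/N - U_{(M)}) .
\]
Since $U_{(\lfloor Nt \rfloor)} \to t$ uniformly in probability and $\V^{\rm Z}$ has continuous paths, the left hand side converges in distribution to $\V^{\rm Z}$. By the limit theorem for the uniform quantile process (Shorack and Wellner 1986), $\mathbb{U}_n$ converges in distribution to $\sqrt{f}$ times a Brownian bridge. Hence $\D_n^{\rm Z}$, being the difference of these two processes, is bounded in probability and asymptotically equicontinuous.

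Finally, $\D_n^{\rm Z}$ is a function of $T$ and thus independent of $\mathbb{U}_n$. The characteristic function of any finite-dimensional marginal of $\D_n^{\rm Z}$ therefore converges pointwise to the quotient of the two limiting Gaussian characteristic functions. By L\'evy's continuity theorem, the marginals converge to centered Gaussian distributions with the asserted covariances.
\end{proof}

\end{document}
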